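# Exact asymptotics and phase transitions for least squares in varying-coefficient additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spline least squares estimator of a varying-coefficient additive model minimizes a non-convex criterion, and existing theory for it gives only a rate of convergence. Here the global minimum is determined to leading order by a deterministic variational formula. The derivative of the formula in the noise level, where it exists, yields the loss of the estimator. The result covers sparse longitudinal data with sub-Gaussian errors, a continuous positive design density, and any mixture of strong, weak and absent effects. The spline dimensions are assumed proportional, of smaller order than $n^{1/3}/\log n$, and large enough for the bias to be negligible. More is proved when the error variance is constant and within-subject correlation is not combined with time-invariant covariates. The loss then lies between two sharp bounds that are free of the design. With one covariate, the estimator is asymptotically orthogonal to the signal below a critical strength, and dependence between time and the covariate can make this transition discontinuous.

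*Keywords:* B-splines; Degrees of freedom; Longitudinal data; Non-convex least squares; Phase transition; Weighted low-rank approximation

## 1. Introduction

Varying-coefficient models let the effect of a covariate change with time, and additive models let it be non-linear. Zhang and Wang (2015) combined the two features in the varying-coefficient additive model (VCAM),

$$
m(t,\mathbf z)=\beta_0(t)+\sum_{k=1}^d\beta_k(t)\phi_k(z_k),\qquad \int_0^1\phi_k=0. \tag{1}
$$

Zhang, Zhong and Wang (2020) extended the model to sparse responses and longitudinal covariates. They fitted all functions jointly by spline least squares and showed that the global minimizer has a one-dimensional rate of convergence. Limit distributions for multi-step estimators, with fixed and identifiable components, were obtained by Hu, Huang and You (2019, 2020).

The case for the VCAM rests on the idea that a product $\beta_k\phi_k$ costs no more than its two factors. A rate of convergence cannot tell whether least squares delivers on this idea. The set of products is curved, and it is singular at zero. It can be linearized around a term that is much larger than the estimation error, but not around a weak or absent term. Such terms belong to every smoothness class, and they occur whenever the relevance of a covariate is in doubt. To understand them one has to solve the non-convex problem itself.

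This article solves that problem to leading order, under the sampling, design and spline conditions of Appendix A.1. Suppose that $K$ basis functions are used for each $\beta_k$ and $L_k$ for $\phi_k$.

1. The minimum of the criterion is given by a deterministic variational formula, uniformly over the strengths and shapes of the terms. The formula also determines the loss, except at its kinks (Theorem 1).
2. Suppose that the error variance $\sigma^2$ is constant, and that either no covariate is time-invariant or the errors are uncorrelated. With $N$ observations, the squared error in units of $\sigma^2/N$ lies asymptotically between
$$
K+\sum_k(K+L_k)\qquad\text{and}\qquad K+\sum_k\{K+L_k+4(KL_k)^{1/2}\}.
$$
The bounds hold however strongly the covariates depend on time or on each other, and neither can be improved (Theorems 2 and 4).
3. Under the same conditions and with $d=1$, least squares misses the signal entirely below a critical energy. This energy is $(KL_1)^{1/2}$ if time and the covariate are independent. Over all designs and signals, its infimum is zero and its supremum is exactly $2(KL_1)^{1/2}$. The transition can be discontinuous, and the loss can jump across almost the whole interval in item 2 (Theorems 3 and 4).

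For one covariate that is independent of time, the fit is essentially a truncated singular value decomposition. Its continuous transition is well known (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012), and so is its loss (Gavish and Donoho, 2014). Spectral methods have also been studied under separable weights (Leeb, 2021) and heterogeneous variances (Ding and Yang, 2022; Landa, Zhang and Kluger, 2022). Bayes risks under block heteroscedasticity were found by Behne and Reeves (2022) and Guionnet et al. (2022).

These results do not describe the VCAM estimator under a general design. That estimator solves $d$ coupled rank-one problems with non-separable weights. Even one such problem may have spurious local minima (Srebro and Jaakkola, 2003) and is NP-hard in the worst case (Gillis and Glineur, 2011). The usual route to exact risks (Thrampoulidis, Oymak and Hassibi, 2015) needs convexity.

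Our proof shows that the Chevet–Gordon comparison (Gordon, 1985) is asymptotically an equality once certain local second moments of the factors are fixed. For scalar constraints, formulas and algorithms of this type are known for multi-species spherical spin glasses (Huang and Sellke, 2023, 2024). Lemma 1 gives the matrix version needed here, and its proof uses the conditioning technique of Bolthausen (2014).

Section 2 defines the estimator and the variational problem, and Section 3 states the main results. Section 4 concerns computation, Section 5 constructs extremal designs, and Section 6 discusses limitations. Assumptions and proofs are in the Appendix.

## 2. Methodology

All variables take values in $[0,1]$. For subjects $i=1,\dots,n$ and visits $j=1,\dots,n_i$ we observe $T_{ij}$, $\mathbf Z_{ij}=\mathbf Z_i(T_{ij})$ and

$$
Y_{ij}=m(T_{ij},\mathbf Z_{ij})+\varepsilon_{ij},\qquad \varepsilon_{ij}=W_i(T_{ij})+e_{ij}. \tag{2}
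$$

The function $m$ has the form (1) with square-integrable factors, which may depend on $n$. Let $\gamma$ be the covariance function of $W_i$, let $\sigma^2(t)=\gamma(t,t)+\operatorname{Var}(e_{ij})$, and put $N=nE(n_1)$.

The densities of $(T,\mathbf Z(T))$, $(T,Z_k(T))$ and $T$ are $p$, $p_k$ and $p_0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(p)$, and $\|\cdot\|_2$ for the Lebesgue norm. If $Z_k$ is time-invariant, put

$$
\Gamma_k(t,t',z)=\bar n\,\gamma(t,t')p_0(t)p_k(t',z),\qquad \bar n=E\{n_1(n_1-1)\}/E(n_1).
$$

Otherwise put $\Gamma_k=0$.

Let $\mathcal B$ and $\mathcal N_k$ be spline spaces of dimensions $K$ and $L_k$, with $L_k/K\to\alpha_k$. Let $\mathcal M$ consist of the functions (1) with $\beta_k\in\mathcal B$ and $\phi_k\in\mathcal N_k$. We do not normalize the $\beta_k$, so $\mathcal M$ is closed. The estimator $\hat m$ is a global minimizer over $\mathcal M$ of

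$$
Q(f)=\sum_{i,j}\{Y_{ij}-f(T_{ij},\mathbf Z_{ij})\}^2. \tag{3}
$$

It exists with probability tending to one. The normalized loss of a fit $f$ is $\ell(f)=(N/K)\|f-m\|^2$.

The limit problem describes each fitted factor by a systematic part and the local variance of a rapidly oscillating part. A *profile* $q=(a,b,u,v)$ consists of:

- square-integrable vectors $a=(a_0(t),\dots,a_d(t))^\top$ and $b=(1,b_1(z_1),\dots,b_d(z_d))^\top$;
- an integrable function $u(t)$ whose values are positive semidefinite matrices indexed by $0,\dots,d$;
- integrable functions $v_k(z_k)\ge0$, $k=1,\dots,d$.

Define

$$
\begin{aligned}
A_q(t)&=\int p(t,\mathbf z)\{bb^\top+\operatorname{diag}(0,v_1,\dots,v_d)\}\,d\mathbf z,\\
B_{qk}(z)&=\int\sigma^2(t)p_k(t,z)(a_k^2+u_{kk})(t)\,dt+\iint\Gamma_k(t,t',z)a_k(t)a_k(t')\,dt\,dt'.
\end{aligned} \tag{4}
$$

With $F(u,A)=\operatorname{tr}\{(A^{1/2}uA^{1/2})^{1/2}\}$, define for $g\in L^2(p)$

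$$
\begin{aligned}
D_g(q)&=\|a^\top b-g\|^2+\int\operatorname{tr}(uA_q)+\sum_{k=1}^d\iint p_ka_k^2v_k,\\
S(q)&=\int\sigma F(u,A_q)+\sum_{k=1}^d\alpha_k^{1/2}\int(v_kB_{qk})^{1/2}.
\end{aligned} \tag{5}
$$

Here $D_g(q)$ represents the loss of a fit with profile $q$, and $S(q)$ the largest inner product with the noise that such a fit can achieve. The variational problem is

$$
\Psi_g(s)=\sup_q\{2sS(q)-D_g(q)\},\qquad s\ge0. \tag{6}
$$

The function $\Psi_g$ is finite and convex. It is unchanged when a function of $t$ is added to $g$. Rescaling $a$ and $u$ gives

$$
\Psi_{\theta g}(s)=\theta^2\Psi_g(s/\theta),\qquad\theta>0. \tag{7}
$$

## 3. Theoretical properties

For $0<|\tau|<1$, let $R_g(\tau)=\{\Psi_g(1+\tau)-\Psi_g(1)\}/\tau-\Psi_g(1)$.

**Theorem 1** (*Exact asymptotics*). *Suppose that Assumptions 1–5 in the Appendix hold, and let $g=(N/K)^{1/2}m$. Then*

$$
\{Q(m)-Q(\hat m)\}/K=\Psi_g(1)+o_p(1).
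$$

*Moreover, fix $\tau\in(0,1)$. With probability tending to one, every $f\in\mathcal M$ with $Q(f)\le Q(\hat m)+\tau^2K$ satisfies*

$$
R_g(-\tau)-3\tau\le\ell(f)\le R_g(\tau)+3\tau .
$$

The sequence of regression functions is arbitrary, so the theorem holds uniformly over $m\in\mathcal M$. An important special case is

$$
m=\beta_0+\theta(K/N)^{1/2}g_*,\qquad g_*=\sum_{k=1}^d\beta_k\phi_k\ \text{ fixed}. \tag{8}
$$

**Corollary 1** (*Limit of the loss*). *Under Assumptions 1–5, suppose that $\Psi_g$ converges pointwise near $s=1$ to a function $\Psi$ that is differentiable at $1$. Then $\ell(\hat m)\to\Psi'(1)-\Psi(1)$ in probability. Under (8), this holds with $\Psi=\Psi_{\theta g_*}$ for all but countably many $\theta>0$.*

The corollary follows by letting $\tau\to0$ and using (7) and convexity. Section 5 shows that exceptional values of $\theta$ do occur.

Although (6) involves the whole design, its consequences include bounds that do not. Put

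$$
\nu=1+\sum_{k=1}^d(1+\alpha_k),\qquad \mu=1+\sum_{k=1}^d(1+\alpha_k^{1/2})^2 .
$$

Thus $\nu K$ is the number of parameters, to leading order.

**Theorem 2** (*Design-free bounds*). *Under Assumptions 1–6,*

$$
\sigma^2\nu-o_p(1)\le\ell(\hat m)\le\sigma^2\Big(\nu+4\sum_{k=1}^d\alpha_k^{1/2}\Big)+o_p(1),
$$

$$
\sigma^2\nu-o_p(1)\le\frac1K\sum_{i,j}\varepsilon_{ij}(\hat m-m)(T_{ij},\mathbf Z_{ij})\le\sigma^2\mu+o_p(1).
$$

*If $(N/K)\|\beta_k\phi_k\|^2\to\infty$ for every $k\ge1$, then $\ell(\hat m)\to\sigma^2\nu$ in probability.*

With equal spline dimensions, the loss lies between $(2d+1)\sigma^2$ and $(6d+1)\sigma^2$. No measure of concurvity enters the bounds.

We next take $d=1$, write $\alpha=\alpha_1$, and choose units so that $\sigma=1$. In (8), let $g_\perp=g_*-E(g_*\mid T)$ be the part of the signal that the intercept cannot absorb, and normalize it by $\|g_\perp\|=1$.

There are positive continuous functions $u_0$ and $v_0$ such that $u_0(t)p(t,z)v_0(z)$ has uniform marginals. They are unique up to reciprocal constants (Knopp and Sinkhorn, 1968). The discrete form of this scaling underlies the spectral method of Landa et al. (2022). For scalar functions $a(t)$ and $b(z)$, define

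$$
A_b(t)=\min_{c\in\mathbb R}\int p(t,z)\{b(z)-c\}^2dz,\qquad
\chi^2=\sup_{a,b}\frac{\langle ab,g_\perp\rangle^2}{\int a^2/u_0\,\int u_0A_b}, \tag{9}
$$

where the supremum is over pairs with a non-zero denominator.

**Theorem 3** (*Phase transition*). *In this setting, under Assumptions 1–6, there are $\theta_c\in(0,\infty)$ and a nondecreasing right-continuous function $\omega$ that is zero on $(0,\theta_c)$ and positive on $(\theta_c,\infty)$. At every continuity point $\theta>0$ of $\omega$, in probability,*

$$
(N/K)^{1/2}\langle\hat m,g_\perp\rangle\to\omega(\theta),\qquad
\ell(\hat m)\to\ell_\infty(\theta):=\mu+\theta^2+2\int_0^\theta\omega-2\theta\omega(\theta).
$$

*Furthermore:*

*(a) $\theta_c^2\le\alpha^{1/2}\min(2,\chi^{-2})$. If $T$ and $Z_1(T)$ are independent, then $\theta_c^2=\alpha^{1/2}$.*

*(b) Either $\theta_c^2=\alpha^{1/2}\chi^{-2}$ or $\omega(\theta_c)>0$. In particular, $\omega$ and $\ell_\infty$ jump at $\theta_c$ whenever $\chi^2<1/2$.*

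Below $\theta_c$ the loss is $\mu+\theta^2$. The estimator spends the product term on noise and also pays for the whole omitted signal.

## 4. Computational issues

### 4.1. Algorithm

Theorem 1 applies to approximate minimizers, and these can be found in polynomial time. The reason is that the quartic part of (3) is nearly a function of a bounded number of quadratic forms.

1. Fit the unrestricted tensor-product model and keep the leading singular pair of each bivariate term. Call the result $\tilde m$.
2. Write the elements of $\mathcal M$ near $\tilde m$ as $\tilde m+(K/N)^{1/2}h(x,y)$, with $h$ as in (A.5) and $(x,y)$ in a fixed ball.
3. Approximate $\|h\|^2$ using a histogram of the design. The approximation depends on $(x,y)$ through a bounded number of linear and quadratic forms.
4. For each box in a grid of values of these forms, maximize the empirical inner product of $h(x,y)$ with the residuals of $\tilde m$. Return the candidate with the smallest $Q$.

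**Proposition 1.** *Under Assumptions 1–5 and for each fixed $\tau>0$, the ball, histogram and grid can be chosen independently of $n$ and $m$ so that the algorithm runs in time polynomial in the size of the data. With probability tending to one, it returns $f\in\mathcal M$ with $Q(f)\le Q(\hat m)+\tau^2K$.*

Step 4 relies on work of Barvinok (1993) and Bienstock (2016). The degree of the polynomial depends on $\tau$ and on the sampling model. The proposition is therefore a statement about complexity and does not offer a practical replacement for backfitting.

### 4.2. Counting parameters

We have $Q(\hat m)-Q(m)=K\ell(\hat m)-2\sum_{i,j}\varepsilon_{ij}(\hat m-m)+o_p(K)$. Under the conditions of Theorem 2, a $C_p$ penalty of $2\sigma^2$ per parameter thus never overcorrects to leading order. It undercorrects by at most $4\sigma^2\sum_k(KL_k)^{1/2}+o_p(K)$.

## 5. Examples

For $0<\eta<1/4$, let $\psi:[0,1]\to[0,1]$ be continuous, equal to one on $E=[0,\eta/2]$ and zero on $[\eta,1]$. Consider the density

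$$
p(t,z)=c_\eta\{1-(1-\eta)\psi(t)\psi(z)\}, \tag{10}
$$

under which small covariate values are rare at early times. Let $g_*=\beta\phi$, where $\beta$ and $\phi$ are smooth and supported in $E$, with $\int\phi=0$ and $\|g_*\|=1$. Then $g_\perp=g_*$.

Any continuous positive density $p(t,z)$ arises from a covariate process that satisfies Assumption 3. It suffices to apply the conditional quantile function of $Z$ given $T=t$ to a stationary reflected Brownian motion on $[0,1]$.

**Theorem 4** (*Sharpness*). *Let Assumptions 1–6 hold with $\sigma=1$.*

*(a) For $d=1$ and design (10), the transition is discontinuous. As $\eta\to0$,*

$$
\theta_c^2\to2\alpha^{1/2},\qquad \ell_\infty(\theta_c-)\to\nu+4\alpha^{1/2},\qquad \ell_\infty(\theta_c+)\to\nu .
$$

*(b) For every $d$ and $\tau>0$, there are a design and a signal of the form (8) for which $\ell(\hat m)$ converges in probability to a limit exceeding $\nu+4\sum_k\alpha_k^{1/2}-\tau$.*

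*(c) For $d=1$, there are designs and signals with arbitrarily small $\theta_c$.*

For $\alpha=1$ and small $\eta$, the limiting loss in (a) falls from nearly $7$ to nearly $3$ at a single signal strength.

## 6. Discussion

Under the conditions of Theorem 2, a VCAM with strong terms is estimated as accurately as a linear model with the same number of parameters. Weak terms can multiply the loss by nearly three, but not by more. Covariates whose distribution changes with time also alter the nature of the problem. They move the threshold, and they can create a discontinuity that the singular value decomposition does not have.

Theorem 1 allows a time-varying error variance and time-invariant covariates with correlated errors. The explicit results in Theorems 2–4 do not cover these cases. At a kink of $\Psi_g$ we obtain only an interval for the loss. The spline dimensions are deterministic and proportional, and the fit is unpenalized. We have not shown that backfitting reaches the global minimum. Extending (6) to roughness penalties would show how much of the excess loss can be removed by shrinkage.

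## Appendix

### A.1. Assumptions

Only $m$ and the spline spaces depend on $n$.

**Assumption 1.** The density $p$ is continuous and positive on $[0,1]^{d+1}$.

**Assumption 2.** Subjects are independent and identically distributed, and $n_i\ge1$ is bounded. The count $n_i$, the times $T_{ij}$, the processes $\mathbf Z_i$ and $W_i$, and the errors $e_{ij}$ are mutually independent. The times are copies of $T$ and the errors are copies of $e$.

**Assumption 3.** If neither $Z_k$ nor $Z_l$ is time-invariant, where $k=l$ is allowed, then $(Z_k(t),Z_l(t'))$ has a square-integrable density for almost all $(t,t')$.

**Assumption 4.** The variables $W_i(t)$ and $e$ are centered and sub-Gaussian, uniformly in $t$. The function $\gamma$ is continuous and $\sigma^2(t)>0$.

**Assumption 5.** The splines have fixed orders and equally spaced knots. Moreover $K\to\infty$, $L_k/K\to\alpha_k\in(0,\infty)$, $K^3\log^3n=o(n)$, and $\inf_{f\in\mathcal M}\|f-m\|^2=o(K/n)$.

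**Assumption 6.** The variance $\sigma^2(t)=\sigma^2$ is constant, and $\Gamma_k=0$ for all $k$.

Assumption 3 does not require the densities to stay bounded as $t'\to t$. Assumption 5 holds for cubic splines with proportional dimensions $K\asymp n^{1/5}$ and fixed, twice continuously differentiable factors with bounded amplitudes. Assumption 6 allows within-subject correlation when no covariate is time-invariant.

Below, $C$ denotes constants that do not depend on $n$ or $m$. We use the standard identities

$$
F(u,A)=\|u^{1/2}A^{1/2}\|_*=\inf_{M\succ0}\tfrac12\operatorname{tr}(MA+M^{-1}u), \tag{A.1}
$$

where $\|\cdot\|_*$ is the nuclear norm. They show that $F$ is concave and nondecreasing in each argument. Also $F(PuP^\top,A)=F(u,P^\top AP)$ and $F(u,A)^2\le(d+1)\operatorname{tr}(uA)$. For $u,A\succ0$, the infimum is attained at the unique $M\succ0$ with $MAM=u$, and then $F(u,A)=\operatorname{tr}(MA)$. By the Cauchy–Schwarz inequality,

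$$
S(q)\le C\{D_g(q)-\|a^\top b-g\|^2\}^{1/2}. \tag{A.2}
$$

### A.2. A Gaussian bilinear maximum

Let $I$ and $J$ range over fixed finite sets, and let $K_I\asymp K$ and $L_{kJ}\asymp K$. Take the following independent arrays, with $k=1,\dots,d$:

- $K_I\times(d+1)$ matrices $G_I$ with independent $N(0,A_I^0)$ rows;
- vectors $\zeta_{kJ}$ of length $L_{kJ}$ with independent $N(0,B^0_{kJ})$ entries;
- $K_I\times L_{kJ}$ matrices $H_{kIJ}$ with independent $N(0,c_{kIJ})$ entries.

For matrices $X_I$ with columns $X_{I0},\dots,X_{Id}$ and vectors $y_{kJ}$, put

$$
\mathcal H(X,y)=\sum_I\operatorname{tr}(G_I^\top X_I)+\sum_{k,J}\zeta_{kJ}^\top y_{kJ}+\sum_{k,I,J}X_{Ik}^\top H_{kIJ}y_{kJ}.
$$

Given $U_I\succeq0$ and $V_{kJ}\ge0$, define, with $c_{0IJ}=0$,

$$
A_I=A_I^0+\operatorname{diag}_k\Big(\sum_Jc_{kIJ}V_{kJ}\Big),\qquad
B_{kJ}=B^0_{kJ}+\sum_Ic_{kIJ}(U_I)_{kk}.
$$

**Lemma 1.** *Suppose that $A^0,B^0,c,U,V$ stay bounded as $K\to\infty$. The maximum of $\mathcal H$ subject to $X_I^\top X_I=U_I$ and $|y_{kJ}|^2=V_{kJ}$ equals*

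$$
\sum_IK_I^{1/2}F(U_I,A_I)+\sum_{k,J}(L_{kJ}V_{kJ}B_{kJ})^{1/2}+o_p(K^{1/2}).
$$

**Proof.** *Upper bound.* If $|x|=|x'|$ and $|y|=|y'|$, then

$$
\|xy^\top-x'y'^\top\|_F^2\le|y|^2|x-x'|^2+|x|^2|y-y'|^2 .
$$

On the constraint set, the increments of $\mathcal H$ are therefore dominated by those of the linear process obtained by deleting $H$ and replacing $A^0,B^0$ by $A,B$. In that process, block $I$ has maximum $\operatorname{tr}\{(U_I^{1/2}G_I^\top G_IU_I^{1/2})^{1/2}\}$. By Jensen's inequality its mean is at most $K_I^{1/2}F(U_I,A_I)$. The vector blocks are the scalar case of this bound. The Sudakov–Fernique inequality and Gaussian concentration give the upper bound.

*Lower bound.* Pass to a subsequence on which all parameters converge. With probability tending to one, $K^{-1/2}\mathcal H$ is $C$-Lipschitz on bounded sets. The Gram matrix of $X=OU^{1/2}$, where $O$ has orthonormal columns, can be changed to $U'$ by moving to $OU'^{1/2}$. Adding independent linear terms of variance $\eta$ changes the maximum by $O_p\{(\eta K)^{1/2}\}$. By continuity we may thus assume that the limits of $U,V,A^0,B^0$ are positive definite.

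Let $M_I\succ0$ solve $M_IA_IM_I=U_I$, and let $r_{kJ}=(V_{kJ}/B_{kJ})^{1/2}$. Start from $G_I^1=G_I$ and $\zeta^1_{kJ}=\zeta_{kJ}$. At step $j$ put

$$
X_I^j=K_I^{-1/2}G_I^jM_I,\qquad y_{kJ}^j=L_{kJ}^{-1/2}r_{kJ}\zeta^j_{kJ}.
$$

Let $P_I^j$ project onto the orthogonal complement of the columns of $X_I^1,\dots,X_I^j$. Let $\Pi^j_{kJ}$ do the same for $y^1_{kJ},\dots,y^j_{kJ}$. Define $G_I^{j+1}$, whose column $0$ is zero, and $\zeta_{kJ}^{j+1}$ by

$$
G^{j+1}_{Ik}=P_I^j\sum_JH_{kIJ}y^j_{kJ},\qquad
\zeta^{j+1}_{kJ}=\Pi^j_{kJ}\sum_IH_{kIJ}^\top X^j_{Ik}.
$$

Condition on $G$, $\zeta$, the first $j$ iterates and the matrices $H-P^{j-1}H\Pi^{j-1}$. By induction, $P^{j-1}H\Pi^{j-1}$ is then distributed as the same compression of an independent copy of $H$. Indeed, each step reveals an orthogonal projection of the remaining Gaussian matrix, and that projection is determined by the past.

The iterates $X^j$ and $y^j$ lie in the ranges of $P^{j-1}$ and $\Pi^{j-1}$. Hence $G_I^{j+1}$ is conditionally $P_I^j$ times a matrix with independent Gaussian rows of covariance $\operatorname{diag}_k(\sum_Jc_{kIJ}|y^j_{kJ}|^2)$. The analogous statement holds for $\zeta^{j+1}$. The projections have bounded corank, so the law of large numbers gives

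$$
K_I^{-1}G_I^{j\top}G_I^j\to A_I^j,\qquad X_I^{j\top}X_I^j\to U_I^j=M_IA_I^jM_I,\qquad |y^j_{kJ}|^2\to V^j_{kJ}.
$$

Here $(U^{j+1},V^{j+1})=\mathcal T(U^j,V^j)$ for the order-preserving linear map

$$
\mathcal T(U,V)=\Big(M_I\operatorname{diag}_k\big(\textstyle\sum_Jc_{kIJ}V_{kJ}\big)M_I,\ \ r_{kJ}^2\sum_Ic_{kIJ}(U_I)_{kk}\Big).
$$

The target satisfies $(U,V)=(U^1,V^1)+\mathcal T(U,V)$, and $(U^1,V^1)$ is positive definite. Thus $\mathcal T(U,V)\preceq\rho\,(U,V)$ for some $\rho<1$. It follows that $\sum_j(U^j,V^j)=(U,V)$ and $\sum_jA_I^j=A_I$.

Evaluate $\mathcal H$ at $X=\sum_{j\le j_0}X^j$ and $y=\sum_{j\le j_0}y^j$. The columns of $G_I^j$ and $X_I^j$ have the same span, and different steps are orthogonal. The linear terms therefore involve only step $1$, and the bilinear terms between steps two or more apart sum to zero. Those within one step are $O_p(1)$ by the conditioning above. Hence

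$$
\mathcal H(X,y)=\sum_{j\le j_0}\Big\{\sum_I\operatorname{tr}(G_I^{j\top}X_I^j)+\sum_{k,J}\zeta_{kJ}^{j\top}y^j_{kJ}\Big\}+O_p(1).
$$

Block $I$ contributes $K_I^{1/2}\{\sum_{j\le j_0}\operatorname{tr}(A_I^jM_I)+o_p(1)\}$. As $j_0\to\infty$, the sum tends to $\operatorname{tr}(A_IM_I)=F(U_I,A_I)$. The vector blocks behave in the same way. The Gram matrices of $(X,y)$ tend to $(U,V)$, and correcting them as above completes the proof. □

### A.3. Proof of Theorem 1

Let $\|h\|_n^2=N^{-1}\sum_{i,j}h^2(T_{ij},\mathbf Z_{ij})$ and $\mathbb Z_n(h)=N^{-1/2}\sum_{i,j}\varepsilon_{ij}h(T_{ij},\mathbf Z_{ij})$. With $h_f=(N/K)^{1/2}(f-m)$, put

$$
\hat\Psi(s)=\sup_{f\in\mathcal M}\{2sK^{-1/2}\mathbb Z_n(h_f)-\|h_f\|_n^2\}.
$$

At $s=1$ the expression in braces is $\{Q(m)-Q(f)\}/K$. We first prove that

$$
\hat\Psi(s)-\Psi_g(s)=o_p(1)\qquad\text{for each }s\in(0,2). \tag{A.3}
$$

*Step 1: Gaussian approximation.* The linear span $\mathcal V$ of $\mathcal M$ has dimension $O(K^2)$, and $\|h\|_\infty\le CK\|h\|$ on $\mathcal V$. The matrix Bernstein inequality (Tropp, 2012), applied to subjects, gives $\|h\|_n^2=\{1+o_p(1)\}\|h\|^2$ uniformly on $\mathcal V$.

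Zhai (2018, Theorem 1.1) proved the following. For independent, identically distributed, centered vectors in $\mathbb R^J$ with norm at most $B$, the normalized sum is within $5J^{1/2}B(1+\log n)n^{-1/2}$, in quadratic Wasserstein distance, of the Gaussian vector with the same covariance.

Truncate the errors at $C(\log n)^{1/2}$ and recenter. For large $C$, nothing is truncated with probability tending to one, and the means and covariances change by $O(n^{-5})$. Apply the bound with $J=O(K^2)$ and $B=O\{K(\log n)^{1/2}\}$. By Assumption 5, $\mathbb Z_n$ can be coupled to a Gaussian process $\mathbb Z$ with error $o_p(K^{1/2})$ on the unit ball of $\mathcal V$. The covariance form of $\mathbb Z$ is

$$
\Sigma(h)=\int\sigma^2p\,h^2+\bar n\,E\{\gamma(T,T')h(T,\mathbf Z(T))h(T',\mathbf Z(T'))\},
$$

where $T'$ is an independent copy of $T$.

Regard $h=h_0(t)+\sum_kh_k(t,z_k)$ as an element of $L^2[0,1]\oplus L^2([0,1]^2)^d$. Write $\mathbb Z(h)=\xi(\Sigma^{1/2}h)$ with $\xi$ isonormal. Consider unit vectors whose components have bounded rank, with factors in given spaces of dimension $O(K)$. For a bounded operator $P$, a net argument shows that with probability tending to one

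$$
\sup_h|\xi(Ph)|\le C\|P\|_{\rm op}K^{1/2} \tag{A.4}
$$

over this set. If $P$ is a fixed compact operator, approximation by finite rank improves the bound to $o_p(K^{1/2})$.

Let $\Sigma_0(h)=\int\sigma^2p\,h^2+\sum_k\iiint\Gamma_k(t,t',z)h_k(t,z)h_k(t',z)$. We claim that $\Sigma-\Sigma_0$ is compact. Blocks involving $h_0$ or a time-invariant covariate either cancel or have bounded kernels. In the other blocks, restrict to the pairs $(t,t')$ at which the density in Assumption 3 has $L^2$ norm at most $B$. This gives a Hilbert–Schmidt operator. The marginal densities are bounded, so the remainder has norm at most $C$ times the square root of the area removed. That area tends to zero as $B\to\infty$, which proves the claim.

By polynomial approximation of the square root, $\Sigma^{1/2}-\Sigma_0^{1/2}$ is also compact. We may therefore use $\Sigma_0$ in place of $\Sigma$.

*Step 2: bounded coordinates.* Let $m^*$ be the point of $\mathcal M$ nearest to $m$. Then $\|h_{m^*}\|$, $\|h_{m^*}\|_n$ and $\mathbb Z_n(h_{m^*})$ tend to zero in probability. By (A.4) and (A.2), the two suprema in (A.3) may be restricted to $\|h_f\|\le C$ and $D_g(q)\le C$. So we may assume that $m\in\mathcal M$.

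Write $g=g_0+\sum_kg_k$ as in (1). Let $\delta_k=1/\max(1,\|g_k\|_2)$, and factor $g_k=\delta_k^{-1}\beta_k^\circ\phi_k^\circ$ with $\|\beta_k^\circ\|_2=\|\phi_k^\circ\|_2\le1$. The functions $h_f$ are exactly

$$
h(x,y)=x_0+\sum_{k=1}^d(x_k\phi_k^\circ+\beta_k^\circ y_k+\delta_kx_ky_k),\qquad x_k\in\mathcal B,\ y_k\in\mathcal N_k. \tag{A.5}
$$

We reparametrize profiles in the same way. Put $\tilde\beta_k=\beta_k^\circ+\delta_k\bar x_k$, $\tilde\phi_k=\phi_k^\circ+\delta_k\bar y_k$, $\tilde\phi_0=1$ and $\Delta=\operatorname{diag}(1,\delta_1,\dots,\delta_d)$. Substitute

$$
a_0=g_0+\bar x_0,\quad a_k=\delta_k^{-1/2}\tilde\beta_k,\quad b_k=\delta_k^{-1/2}\tilde\phi_k,\quad u=\Delta^{1/2}u^\circ\Delta^{1/2},\quad v_k=\delta_kv_k^\circ .
$$

Then (4) and (5) become

$$
\begin{aligned}
A^\circ&=\int p\,\{\tilde\phi\tilde\phi^\top+\operatorname{diag}(0,\delta_1^2v_1^\circ,\dots,\delta_d^2v_d^\circ)\}\,d\mathbf z,\\
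B_k^\circ&=\int\sigma^2p_k(\tilde\beta_k^2+\delta_k^2u^\circ_{kk})\,dt+\iint\Gamma_k\tilde\beta_k(t)\tilde\beta_k(t')\,dt\,dt',\\
D_g&=\|h(\bar x,\bar y)\|^2+\int\operatorname{tr}(u^\circ A^\circ)+\sum_k\iint p_k\tilde\beta_k^2v_k^\circ,\\
S&=\int\sigma F(u^\circ,A^\circ)+\sum_k\alpha_k^{1/2}\int(v_k^\circ B_k^\circ)^{1/2}.
\end{aligned} \tag{A.6}
$$

For some constant $C_0$, the suprema may be restricted to

$$
\|x\|_2^2+\|y\|_2^2\le C_0,\qquad
\|\bar x\|_2^2+\|\bar y\|_2^2+\int\operatorname{tr}u^\circ+\sum_k\int v_k^\circ\le C_0. \tag{A.7}
$$

To see this, suppose that $\|\beta\otimes\phi-\beta_k^\circ\otimes\phi_k^\circ\|_2\le C\delta_k$ with $C\ge1$. We show that the factors can be rescaled to lie within $O(\delta_k)$ of $\beta_k^\circ$ and $\phi_k^\circ$. If $C\delta_k\ge1/2$, balance their norms, taking both to be zero if the product vanishes. Otherwise $\beta_k^\circ$ and $\phi_k^\circ$ are unit vectors. Rescale so that $\int\beta\beta_k^\circ=1$. Contraction with $\beta_k^\circ$ gives $\|\phi-\phi_k^\circ\|_2\le C\delta_k$, and then $\|\beta-\beta_k^\circ\|_2\le4C\delta_k$.

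The terms of (1) are orthogonal under Lebesgue measure and $p$ is bounded below, so this proves the first restriction. For a profile, first move the means of the $b_k$ into the intercept and transform $u$ accordingly. This leaves $D_g$ and $S$ unchanged. Then

$$
C D_g\ge\|a_0-g_0\|_2^2+\int u_{00}+\sum_k\big\|(a_k\oplus u_{kk}^{1/2})\otimes(b_k\oplus v_k^{1/2})-g_k\big\|_2^2,
$$

and the same argument applies in $L^2\oplus L^2$.

*Step 3: a piecewise constant design.* Fix an integer $r$. Divide each axis into $r$ cells, with the $j$th boundary at a knot within $1/(4r)$ of $j/r$. Time cells are denoted by $I$ and covariate cells by $J$.

There are of order $K/r$ choices for each boundary. By the $L^2$ stability of B-splines, the boundaries can be chosen so that deleting the B-splines that straddle them changes every $\beta_k^\circ$ and $\phi_k^\circ$ by $o(1)$ in $L^2$. Make these deletions, and replace $p$, $\sigma^2$ and $\Gamma_k$ by their cell averages.

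On the sets (A.7), both objectives change by at most $\eta_r+o_p(1)$, where $\eta_r\to0$ as $r\to\infty$. This follows from uniform continuity, (A.1), (A.4), and the inequality $\|P^{1/2}-P'^{1/2}\|_{\rm op}^2\le\|P-P'\|_{\rm op}$ for positive operators. It thus suffices to compare the two suprema over (A.7) in the modified model.

Fix $(\bar x,\bar y)$. Call $(x',y')$ *admissible* if two conditions hold. On each time cell, every $x'_k$ is orthogonal to $1$ and to all $\beta_l^\circ$ and $\bar x_l$. On each covariate cell, $y'_k$ is orthogonal to $1$, $\phi_k^\circ$ and $\bar y_k$. We have

$$
h(\bar x+x',\bar y+y')=h(\bar x,\bar y)+\sum_{k=0}^dx'_k\tilde\phi_k+\sum_{k=1}^d\tilde\beta_ky'_k+\sum_{k=1}^d\delta_kx'_ky'_k .
$$

Integration over products of cells shows that the first term, the first sum, and the $2d$ remaining terms lie in mutually orthogonal subspaces. This holds both for $\|\cdot\|$ and for $\Sigma_0$.

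Let $u^\circ$ and $v_k^\circ$ be the cell averages of $x'x'^\top$ and $y_k'^2$, and let $q$ be the resulting profile. The squared norm of the last display is then exactly $D_g(q)$. In cellwise orthonormal coordinates, its noise is $O_p(1)+\mathcal H$, with

$$
U_I=|I|u^\circ|_I,\quad V_{kJ}=|J|v_k^\circ|_J,\quad c_{kIJ}=\delta_k^2\sigma^2p_k|_{I\times J},\quad A_I=\sigma^2A^\circ|_I,\quad B_{kJ}=B_k^\circ|_J .
$$

Let $(x',y')$ range over admissible spaces of cell dimensions $K|I|+O(1)$ and $L_k|J|+O(1)$, with $q$ fixed. Lemma 1 gives

$$
\max\{2sK^{-1/2}\mathbb Z(h)-\|h\|^2\}=2sS(q)-D_g(q)+o_p(1). \tag{A.8}
$$

*Step 4: upper bound.* Given splines $(x,y)$, let $\bar x_k$ be the cellwise projection of $x_k$ on the span of $1,\beta_1^\circ,\dots,\beta_d^\circ$. Let $\bar y_k$ be the cellwise projection of $y_k$ on the span of $1$ and $\phi_k^\circ$. The remainders are admissible piecewise splines, and the resulting profile satisfies (A.7).

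These profiles form a bounded set in a space of bounded dimension. They have an $\eta$-net whose size does not grow with $n$. Moving to the nearest net point, and correcting the Gram matrices as in Lemma 1, changes $(x,y)$ by $O(\eta^{1/2})$. By (A.4) it changes the objective by $O(\eta^{1/2})$. Apply (A.8) at each net point and let $\eta\to0$.

*Step 5: lower bound.* Take a nearly optimal profile in (A.7). Replacing $u^\circ$ and $v^\circ$ by their cell averages preserves $A^\circ$, $B^\circ$ and $D_g$. By concavity it does not decrease $S$.

Let $\mathcal B_I$ be the span of the B-splines supported in $I$, and let $e_I$ be their sum. Then $\|e_I-1_I\|_2\to0$, and $\beta_k^\circ1_I\in\mathcal B_I$ after the deletions. Map the span of $e_I$, the $\beta_k^\circ1_I$ and the $\bar x_k1_I$ isometrically into $\mathcal B_I$, fixing $e_I$ and the $\beta_k^\circ1_I$. Do the same on each covariate cell.

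This turns $(\bar x,\bar y)$ into splines of the same norm. It changes the cellwise inner products that determine (A.6) by $o(1)$. Now apply (A.8) to the admissible subspaces of $\mathcal B_I$ and of their covariate analogues. The resulting pairs are splines that satisfy (A.7). This proves (A.3), and with it the first assertion.

*Step 6: the loss.* Let $f$ be as in the theorem, and put $w=K^{-1/2}\mathbb Z_n(h_f)$. Then

$$
2w-\|h_f\|_n^2\ge\hat\Psi(1)-\tau^2,\qquad 2sw-\|h_f\|_n^2\le\hat\Psi(s)\quad\text{for all }s.
$$

Taking $s=1\pm\tau$ gives

$$
\frac{\hat\Psi(1)-\hat\Psi(1-\tau)}\tau-\tau\le2w\le\frac{\hat\Psi(1+\tau)-\hat\Psi(1)}\tau+\tau . \tag{A.9}
$$

Also $0\le\|h_f\|_n^2-2w+\hat\Psi(1)\le\tau^2$, and $\|h_f\|_n^2=\ell(f)+o_p(1)$ uniformly over such $f$. The second assertion follows from (A.3). □

### A.4. Proof of Theorem 2

By rescaling we may take $\sigma=1$.

**Lemma 2.** *Under Assumptions 1 and 6, the functions $\Psi_g(s)-\nu s^2$, $\mu s^2-\Psi_g(s)$ and $\Psi_g(s)/s^2$ are nondecreasing in $s$.*

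**Proof.** Replacing $p$ by a function between $(1-\eta)p$ and $(1+\eta)p$ changes $D_g$ and $S$ by factors in $[1-\eta,1+\eta]$. By (A.2) we may therefore assume that $p$ is piecewise constant on a grid. By concavity we may then take $u$ and $v$ piecewise constant.

By continuity we may also assume that $a_k\ne0$ and that $b_k$ is non-constant for every $k\ge1$. Then $A=A_q$ and $B_k=B_{qk}$ are bounded below. Write

$$
\Psi_g(s)=\sup_{a,b}\{\Phi_s(a,b)-\|a^\top b-g\|^2\},
$$

$$
\Phi_s(a,b)=\max_{u,v}\Big\{2sS(q)-\int\operatorname{tr}(uA)-\sum_k\iint p_ka_k^2v_k\Big\}.
$$

This finite-dimensional maximum exists by (A.2).

Let $s>0$. A maximizer has $u\succ0$. Indeed, if $u$ were singular on a cell, adding $\eta A^{-1}$ there would raise $F$ by at least $\eta^{1/2}$ at a cost of $O(\eta)$. For the same reason $v_k>0$. Let $M\succ0$ solve $MAM=u$, and put $r_k=(v_k/B_k)^{1/2}$. By (A.1), the stationarity equations are

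$$
A=sM^{-1}+s\operatorname{diag}_k\Big(\alpha_k^{1/2}\!\int p_kr_k\,dz\Big),\qquad
B_k=\frac{s\alpha_k^{1/2}}{r_k}+s\int p_kM_{kk}\,dt, \tag{A.10}
$$

where the diagonal entry with index $0$ is zero. Multiply the first equation by $M$ and take the trace. Multiply the second by $\alpha_k^{1/2}r_k$. Integrating and adding gives

$$
S(q)=s\Big(\nu+2\sum_k\alpha_k^{1/2}c_k\Big),\qquad c_k=\iint p_kM_{kk}r_k\ge0 .
$$

By (4), $u_{kk}=(MAM)_{kk}\ge M_{kk}^2\int p_kv_k\,dz$ and $B_k\ge\int p_ku_{kk}\,dt$. Therefore

$$
c_k\le\iint\Big(\frac{p_kv_k}{\int p_kv_k\,dz}\Big)^{1/2}\Big(\frac{p_ku_{kk}}{\int p_ku_{kk}\,dt}\Big)^{1/2}\le1,
$$

because both ratios are probability densities on the unit square. The convex function $s\mapsto\Phi_s(a,b)$ thus has a subgradient $2S(q)$ in $[2s\nu,2s\mu]$ at every $s>0$. Integrating in $s$ and taking the supremum over $(a,b)$ proves the first two claims.

The function $\lambda\mapsto\Phi_s(\lambda a,b)$ is locally Lipschitz on $(0,\infty)$. Where it is differentiable, its derivative is the partial derivative at a maximizer, namely

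$$
2\lambda\sum_k\iint p_ka_k^2(s\alpha_k^{1/2}r_k-v_k).
$$

This is non-positive, since $v_k=r_k^2B_k\ge s\alpha_k^{1/2}r_k$ by (A.10). For $0<\lambda<1$, using $(\lambda a,b)$ in the supremum now gives $\Psi_{\lambda g}(s)\ge\Psi_g(s)$. By (7), $\Psi_g(s)/s^2=\Psi_{g/s}(1)$, and the last claim follows. □

Since $g$ has the form (1), we have $\Psi_g(0)=0$ and hence $\Psi_g(s)\ge\nu s^2$. Lemma 2 then yields

$$
R_g(\tau)\le(2+\tau)\mu-\nu,\qquad R_g(-\tau)\ge(1-\tau)\Psi_g(1)\ge(1-\tau)\nu .
$$

As $2\mu-\nu=\nu+4\sum_k\alpha_k^{1/2}$, Theorem 1 gives the first display of Theorem 2. The second follows from (A.3), (A.9) and Lemma 2.

Finally, (5) and Assumption 6 give

$$
D_g\ge\int\operatorname{tr}(uA)+\sum_k\int v_kB_k-\sum_k\iint p_ku_{kk}v_k .
$$

On (A.7) the last sum is $O(\sum_k\delta_k^2)$, which tends to zero when all terms are strong. Completing squares gives $\Psi_g(s)\le\nu s^2+o(1)$. Hence $\Psi_g(s)\to\nu s^2$ on $(0,2)$, and Corollary 1 applies. □

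### A.5. Proof of Theorem 3

*Removing the intercept.* Centering $b_1$ conditionally on $T=t$ is a triangular change of coordinates. It makes $A_q$ diagonal and preserves $u_{11}$. For diagonal $A$, the triangle inequality in (A.1) gives $F(u,A)\le\sum_k(u_{kk}A_{kk})^{1/2}$, with equality for diagonal $u$. The intercept coordinate therefore contributes $s^2$ to (6).

Optimizing over $a_0$, and over the common scale of $a_1$ and $u_{11}^{1/2}$, gives

$$
\Psi_{\theta g_*}(s)=s^2\{1+\Lambda(\theta/s)^2\}-\theta^2,\qquad
\Lambda(\theta)=\sup(\theta O+S_1). \tag{A.11}
$$

The supremum is now over scalar $a,b,u,v$ with $\int UA=1$, where

$$
U=a^2+u,\qquad A=A_b+\int pv\,dz,\qquad B=\int pU\,dt,
$$

$$
O=\langle ab,g_\perp\rangle,\qquad S_1=\int(uA)^{1/2}+\alpha^{1/2}\int(vB)^{1/2}.
$$

Put $\rho_1=\int a^2A$ and $\rho_2=\int UA_b$. Then $\int uA=1-\rho_1$ and $\int vB=1-\rho_2$. Hence

$$
S_1\le(1-\rho_1)^{1/2}+\{\alpha(1-\rho_2)\}^{1/2}\le1+\alpha^{1/2}-\alpha^{1/4}(\rho_1\rho_2)^{1/2}. \tag{A.12}
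$$

The profile $(0,0,u_0,v_0)$ attains $\Lambda(0)=1+\alpha^{1/2}$. The function $\Lambda$ is convex and even. Define $\theta_c=\sup\{\theta:\Lambda(\theta)=\Lambda(0)\}$, and let $\omega$ be the right derivative of $\Lambda^2/2$.

*The limits.* At a continuity point of $\omega$, Corollary 1 and (A.11) give

$$
\ell(\hat m)\to1+\Lambda^2+\theta^2-2\theta\omega=\ell_\infty(\theta).
$$

Choose $\beta^*\in\mathcal B$ within $o\{(K/N)^{1/2}\}$ of $E(m\mid T)$, and put $\hat f=(N/K)^{1/2}(\hat m-\beta^*)$. Then $h_{\hat m}=\hat f-\theta g_\perp$, up to a deterministic function of norm $o(1)$.

The set $\mathcal M$ is a cone that is invariant under addition of $\mathcal B$. So the residuals are empirically orthogonal to $\hat f$, and $K^{-1/2}\mathbb Z_n(h_{\hat m})=\langle h_{\hat m},\hat f\rangle+o_p(1)$. It follows that $\hat\Psi(1)=\|\hat f\|^2-\theta^2+o_p(1)$, and thus $\|\hat f\|^2\to1+\Lambda^2$. Expanding $\ell(\hat m)=\|\hat f-\theta g_\perp\|^2+o_p(1)$ gives $\langle\hat f,g_\perp\rangle\to\omega(\theta)$. This is the first limit, because $\beta^*$ is orthogonal to $g_\perp$.

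*Positivity of $\theta_c$ and part (a).* Let $\kappa=\sup p/\inf p$. Each of $A_b$ and $A$ varies over $t$ by at most a factor $\kappa$. Since $\rho_2\ge\inf(A_b/A)$,

$$
O^2\le\int a^2A_b\le\rho_1\sup(A_b/A)\le\kappa^2\rho_1\rho_2 .
$$

By (A.12), $\theta_c^2\ge\alpha^{1/2}\kappa^{-2}>0$. Lemma 2 gives $\Lambda(\theta)^2\ge\theta^2+1+\alpha$, and so $\theta_c^2\le2\alpha^{1/2}$.

Next, normalize the profile $(\eta a,\eta b,u_0,v_0)$. Its value in (A.11) is

$$
\Lambda(0)+\eta^2\Big\{\theta\langle ab,g_\perp\rangle-\frac12\int\frac{a^2}{u_0}-\frac{\alpha^{1/2}}2\int u_0A_b\Big\}+O(\eta^4).
$$

The expression in braces is positive for some $(a,b)$ if $\theta\chi>\alpha^{1/4}$. Hence $\theta_c^2\le\alpha^{1/2}\chi^{-2}$.

Under independence $A_b/A$ is constant, so the lower bound holds with $\kappa$ replaced by $1$. In that case $u_0=1/p_0$, and taking $ab=g_*$ in (9) shows that $\chi\ge1$. Thus $\theta_c^2=\alpha^{1/2}$.

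*Part (b).* Choose $\theta_j\downarrow\theta_c$ and profiles whose values at $\theta_j$ exceed $\Lambda(0)$. Their overlaps $O_j$ are positive. For fixed $\theta>\theta_c$ we have $\Lambda(\theta)\ge\Lambda(0)+(\theta-\theta_j)O_j$. Letting $j\to\infty$ and then $\theta\downarrow\theta_c$ gives

$$
\omega(\theta_c)\ge\Lambda(0)\limsup_jO_j . \tag{A.13}
$$

Suppose that $\omega(\theta_c)=0$. Then $O_j\to0$ and $S_1\to\Lambda(0)$. By (A.12), $\rho_1,\rho_2\to0$ and both integrals in $S_1$ tend to one. Thus $(uA)^{1/2}$ and $(vB)^{1/2}$ tend to $1$ in $L^2$, so that $UA$ and $vB$ tend to $1$ in $L^1$.

Rescale the two factors so that $\int U=1$. Then $A$ and $B$ are bounded above and below, and $\sup A_b\le\kappa\rho_2\to0$. The functions $B$ and $\int pv\,dz$ are equicontinuous. Along a subsequence, $A\to A_\infty$ and $B\to B_\infty$ uniformly, while $U\to1/A_\infty$ and $v\to1/B_\infty$ in $L^1$.

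It follows that $p/(A_\infty B_\infty)$ has uniform marginals, so $1/A_\infty$ is a multiple of $u_0$. Since $A_b$ varies by at most a factor $\kappa$,

$$
\rho_1\rho_2=\{1+o(1)\}\int a^2/u_0\int u_0A_b .
$$

Therefore $O_j\le\{\chi+o(1)\}(\rho_1\rho_2)^{1/2}$. On the other hand, (A.12) gives $\theta_jO_j>\alpha^{1/4}(\rho_1\rho_2)^{1/2}$. Hence $\theta_c\chi\ge\alpha^{1/4}$, and equality holds by (a). If $\chi^2<1/2$, this contradicts $\theta_c^2\le2\alpha^{1/2}$. □

### A.6. Proof of Theorem 4

*(a)* Write $c=c_\eta$. For a profile in (A.11), put

$$
a_E=\int_Ea^2,\qquad b_E=\min_{\lambda}\int_E(b-\lambda)^2,\qquad \bar u=\int_\eta^1u,\qquad \bar v=\int_\eta^1v,\qquad \rho_3=c\bar u\bar v .
$$

The density equals $c\eta$ on $E^2$ and $c$ outside $[0,\eta]^2$. Hence $O^2\le c\eta a_Eb_E$, $\rho_1\ge ca_E\bar v$ and $\rho_2\ge c\bar ub_E$. Consequently

$$
O^2\rho_3\le\eta\rho_1\rho_2 . \tag{A.14}
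$$

For $(u_0,v_0)$ we have $\rho_3\ge1-2\eta$, because $u_0pv_0$ has uniform marginals. The same calculation applied to (9) gives $\chi^2\le\eta/(1-2\eta)<1/2$. By Theorem 3(b), the transition is discontinuous.

Let $\theta^4\eta\le\alpha$. This range includes a neighborhood of $\theta_c$. If $\rho_3\ge\eta^{1/2}$, then (A.12) and (A.14) give $\theta O+S_1\le\Lambda(0)$.

If $\rho_3<\eta^{1/2}$, we use

$$
1=\int UA\ge c\eta a_Eb_E+\int_\eta^1uA+\int_\eta^1vB-\rho_3 .
$$

Splitting the integrals in $S_1$ at $\eta$ then gives

$$
\theta O+S_1\le\theta O+\{(1+\alpha)(1+\eta^{1/2}-O^2)\}^{1/2}+\Lambda(0)\eta^{1/2}. \tag{A.15}
$$

At $\eta=0$ the right side has maximum $(\theta^2+1+\alpha)^{1/2}$, attained only at $O=\theta(\theta^2+1+\alpha)^{-1/2}$. This maximum is below $\Lambda(0)$ when $\theta^2<2\alpha^{1/2}$. Hence $\theta_c^2\to2\alpha^{1/2}$, and $\ell_\infty(\theta_c-)=\mu+\theta_c^2\to\nu+4\alpha^{1/2}$.

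The profiles in (A.13) have values above $\Lambda(0)$, so they satisfy (A.15). As $\eta\to0$, their limiting overlaps must approach the unique maximizer. Thus $\omega(\theta_c)\ge\theta_c-o(1)$, and

$$
\ell_\infty(\theta_c+)\le\mu-\theta_c^2+o(1)=\nu+o(1).
$$

Theorem 2 gives the reverse inequality.

*(b)* Let the covariate processes be independent, each with design (10), and give term $k$ the strength $\theta_k$. Conditional centering makes $A_q$ diagonal and the centered terms orthogonal. The derivation of (A.11) therefore gives

$$
\Psi_g(s)=s^2+\sum_k\{s^2\Lambda_k(\theta_k/s)^2-\theta_k^2\},
$$

where $\Lambda_k$ corresponds to $\alpha_k$. If each $\theta_k$ is below its threshold, this equals $\mu s^2-\sum_k\theta_k^2$ near $s=1$. The loss then tends to $\mu+\sum_k\theta_k^2$. By (a), each $\theta_k^2$ can be taken arbitrarily close to $2\alpha_k^{1/2}$.

*(c)* For $\lambda>1$, choose a continuous $\psi$ with $-1/\lambda\le\psi\le1$, $\int\psi=0$, and $\psi=1$ on an interval $E$. The density $p=1+(\lambda-1)\psi(t)\psi(z)$ is positive and has uniform marginals, so $u_0=1$. Let $\beta$ and $\phi$ be supported in $E$, with $\int\phi=0$ and $\lambda\int\beta^2\int\phi^2=1$. Taking $(a,b)=(\beta,\phi)$ in (9) gives $\chi^2\ge\lambda$. Hence $\theta_c^2\le\alpha^{1/2}/\lambda$. □

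### A.7. Proof of Proposition 1

All statements in this proof hold with probability tending to one. Use Lebesgue-orthonormal bases, with centered covariate splines. By Step 1 of Appendix A.3, the empirical Gram matrix of $\mathcal V$ has eigenvalues bounded above and below.

Given the design, the stochastic error of the tensor-product fit is sub-Gaussian in each unit direction, with variance proxy $C/N$. A net over product directions, together with Assumption 5, bounds the error of each coefficient matrix by $C(K/N)^{1/2}$ in operator norm. Rank-one truncation at most doubles this error and leaves a difference of rank at most two. Hence $\|\tilde m-m\|\le C(K/N)^{1/2}$.

The same bound holds for $\hat m$. By Step 2 of Appendix A.3, applied with center $\tilde m$, the estimator $\hat m$ has coordinates $(x,y)$ in a fixed ball. In these coordinates, $Q/K$ is a quadratic polynomial in $(x,y)$ plus $\|h(x,y)\|_n^2$.

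For a sufficiently fine fixed histogram $\hat p$, the last term differs from $\int\hat p\,h^2$ by at most $\tau^2/4$ on a slightly larger ball. This integral is a polynomial, with bounded coefficients, in the cell integrals of $x_kx_l$, $x_k\beta_l^\circ$, $y_k$, $y_k\phi_k^\circ$ and $y_k^2$. Choose a grid so that the polynomial varies by at most $\tau^2/4$ on each box, even after a small enlargement.

Each problem in Step 4 of the algorithm has a quadratic objective and a fixed number of quadratic constraints, one of which is a ball. For such problems, Bienstock (2016) gives an algorithm that is polynomial in the input size and in $\log(1/\epsilon)$. It either proves infeasibility or returns an $\epsilon$-feasible point whose value is at most $\epsilon$ worse than the optimum. For small $\epsilon$, the box containing $\hat m$ therefore yields a candidate with $Q(f)\le Q(\hat m)+\tau^2K$. □
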